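# Price of deep learning with non-convex noisy gradient descent: Logarithmic excess risk lower bound and inferiority to kernel methods in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki and Akiyama (2021) proved that a two-layer network trained by noisy gradient descent (NGD) beats every linear estimator on a class of teacher networks. Their guarantee uses a number of iterations that is exponential in the sample size $n$. We show that this cost is necessary.

We work in their sigmoid model, in any fixed dimension $d\ge2$, when the neuron scales decay sufficiently fast. We construct a two-neuron teacher, independent of $n$, on which NGD started at the origin has expected excess risk at least $c/\log k$ after $k$ iterations. The bound holds for every temperature, every width of at least two, and all small step sizes and ridge parameters. For this teacher it is tight up to a factor $\log\log k$. At the temperature prescribed by Suzuki and Akiyama, the excess risk stays above a constant for $e^{cn}$ iterations with probability tending to one. Under a polynomial budget the comparison is therefore reversed: a fixed kernel converges polynomially, while NGD converges at best logarithmically.

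## 1 Introduction

An explanation of why neural networks outperform kernel methods has to account for both the data and the computation they use. Suzuki and Akiyama (2021) addressed the first in a teacher-student model of fixed input dimension. They proved that every linear estimator suffers from the curse of dimensionality there, whereas NGD attains a dimension-free rate, which can be close to $1/n$. Their analysis passes through the stationary distribution of a Langevin dynamics (Muzellec et al., 2020; Suzuki, 2020), and they point out that its convergence bound can be exponential in $n$. The natural improvement would be the same separation after polynomially many iterations.

Slow mixing alone would not exclude this. An estimator only needs to find one good mode, and it starts from a point of our choosing. In spiked matrix models, for example, Langevin dynamics can mix exponentially slowly from the worst starting point and quickly from a uniform one (Gheissari et al., 2026). A lower bound on the excess risk must follow the trajectory from the initialization that is actually used.

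Many lower bounds for gradient methods draw their strength from a growing dimension (Shamir, 2018; Ben Arous et al., 2020; Barzilai and Shamir, 2026). The closest to our question is due to Bandeira et al. (2023), who prove exponential hitting times for local Markov chains in nonlinear regression with Gaussian priors. They design the regression map for this purpose, take the parameter dimension proportional to $n$, and use a worst-case starting point. In the present problem, the activation, the input distribution and the dimension are given. The only freedom is to choose a teacher that the student can represent exactly.

We show that this freedom suffices, provided the leading neuron scales are well separated. This condition holds in the original model once its decay exponent is large, which is the regime where the NGD rate approaches $1/n$. Our contributions are as follows.

- **A trap reached from the origin.** For an open set of teachers, discrete-time NGD keeps a constant excess risk for $e^{c\beta}$ units of time, where $\beta$ is the inverse temperature. The width may be infinite.
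- **A lower bound at every temperature.** Raising the temperature shortens the stay in the trap but increases the variance. Together these effects give an excess risk of at least $c/\log k$, however large the sample is.
- **Near tightness and a reversed comparison.** A temperature of order $1/\log k$ nearly attains this bound. NGD needs $\exp(n^{\Omega(1)})$ iterations just to match a simple linear estimator.

**Other related work.** Spurious local minima are known for sigmoid networks (Auer et al., 1996; Fukumizu and Amari, 2000) and for ReLU teachers (Safran and Shamir, 2018; Zimmermann et al., 2026). Yehudai and Shamir (2020) show that gradient methods can fail on one neuron for unfavorable input distributions or activations. Exponentially slow escape from a local minimum is classical (Freidlin and Wentzell, 1998; see Tzen et al., 2018, for the discrete algorithm). Our main task is to prove that the trajectory *enters* a bad region, for the standard sigmoid, uniform inputs and a realizable target.

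Akiyama and Suzuki (2023) obtain a polynomial-time guarantee for ReLU teachers of fixed width by switching the noise off in a second phase. That is a different algorithm from the one studied here. Our proofs use the path-length argument of Łojasiewicz (1963) and the fast-slow reduction of Tikhonov (1952), in forms that we prove directly.

## 2 Problem setting and model

We observe $n$ i.i.d. pairs with
$$y_i=f^\circ(x_i)+\epsilon_i .$$
The input $x_i$ is uniform on $[0,1]^d$, where $d\ge2$. The noise is independent of $x_i$, has mean zero, and satisfies $|\epsilon_i|\le U$. We write $\|\cdot\|$ for the norm of $L_2=L_2([0,1]^d)$ and $|\cdot|$ for the Euclidean norm. The excess risk of $\hat f$ is $\|\hat f-f^\circ\|^2$.

### 2.1 Model of true functions

Let $\sigma(t)=1/(1+e^{-t})$, fix $R\ge1$, and put $\bar u=R\tanh(u/R)$. A network has parameters $W=(w_m)_{m\ge1}$, with $w_m=(w_{1,m},w_{2,m})\in\mathbb R^{d+1}\times\mathbb R$, and computes
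$$f_W(x)=\sum_{m\ge1}\kappa_m\,\bar w_{2,m}\,\sigma\big(b_m^{-1}w_{1,m}^\top[x;1]\big),\qquad b_m=\mu_m^{\alpha_2},\quad \kappa_m=\mu_m^{\alpha_1}b_m^s .$$
The teacher class is
$$\mathcal F_\gamma=\Big\{f_W:\ \sum_m\mu_m^{-\gamma}|w_m|^2\le1\Big\}.$$

**Assumption 1.** We have $\alpha_1>1/2$, $\alpha_2>\gamma/2>0$ and $s\ge3$. The scales satisfy $1=\mu_1\ge\mu_2\ge\cdots$ and $\mu_m\asymp m^{-2}$.

With $\mu_m=m^{-2}$, this is exactly the model in which Suzuki and Akiyama prove their separation. Their main upper bound covers all the sequences allowed here. We write $p=2(\alpha_1+s\alpha_2)$, so that $\kappa_m\asymp m^{-p}$.

## 3 Estimators

**Linear estimators.** These have the form $\hat f(x)=\sum_i y_i\varphi_i(x_1,\dots,x_n,x)$ and include kernel ridge regression. We denote their minimax excess risk over $\mathcal F_\gamma$ by $R_{\rm lin}(n)$.

**Noisy gradient descent.** Let $\widehat{\mathcal L}(W)=\frac1n\sum_i(y_i-f_W(x_i))^2$ and $AW=(\lambda\mu_m^{-1}w_m)_m$. NGD iterates
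$$W_{k+1}=S_\eta\Big(W_k-\eta\nabla\widehat{\mathcal L}(W_k)+\sqrt{2\eta/\beta}\,\xi_k\Big),\qquad S_\eta=(\mathrm I+\eta A)^{-1}, \tag{1}$$
where the coordinates of the $\xi_k$ are independent standard Gaussians. At width $M\le\infty$, only the first $M$ neurons are present.

Suzuki and Akiyama take $\beta\asymp n$ and $\lambda=1/\beta$. They bound the excess risk by $O(n^{-\gamma/(\alpha_1+1)})$ plus an optimization error.

## 4 Convergence rate under an iteration budget

Our lower bounds require a gap between the leading scales. Let $\varepsilon_*=\varepsilon_*(d,R)>0$ be the constant determined in Appendices A and B.

**Assumption 2.** $\kappa_2\le\varepsilon_*$ and $\sum_{m\ge3}\kappa_m\le\varepsilon_*\kappa_2b_2$.

Since $\kappa_2\le b_2^3$, we have $\kappa_2b_2\ge\kappa_2^{4/3}$. The assumption therefore holds in both of the following cases.

1. **The original scales $\mu_m=m^{-2}$, whenever $p\ge p_0(d,R)$.** Indeed, $\sum_{m\ge3}m^{-p}\le4\cdot3^{-p}$ for $p\ge2$, and $2^{4/3}<3$.
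2. **Every choice of exponents, after changing the scales by constant factors.** Take $\mu_2=t/4$ and $\mu_m=t^2m^{-2}$ for $m\ge3$, with $t$ small. Then $\sum_{m\ge3}\kappa_m\asymp t^p$, while $\kappa_2^{4/3}\asymp t^{2p/3}$.

In the theorems below, constants may depend on the model and on $U$. They never depend on $n,k,M,\beta,\lambda$ or $\eta$.

### 4.1 Lower bound for noisy gradient descent

**Theorem 1.** Under Assumptions 1 and 2, there are a two-neuron network $f^\dagger\in\mathcal F_\gamma$ and constants $c,C>0$ with the following property. Suppose that

- $f^\circ\in\mathcal F_\gamma$ and $\|f^\circ-f^\dagger\|_\infty\le c$;
- $2\le M\le\infty$, $\beta>0$, and $0<\lambda,\eta\le c$;
- the first two neurons of $W_0$ have norm at most $c$, the others being arbitrary.

Then, for every $k$,
$$P\Big(\min_{0\le j\le k}\|f_{W_j}-f^\circ\|^2\ge c\Big)\ \ge\ 1-Ce^{-cn}-C(1+k\eta)e^{-c\beta}.$$

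When $\beta\asymp n$, none of the first $e^{c'n}$ iterates is consistent, so no stopping rule helps. The next theorem shows what remains possible at other temperatures.

**Theorem 2.** In the setting of Theorem 1, after adjusting $c$ and $C$, for all $n\ge C$, all $\beta>0$ and all $k\ge0$,
$$\mathrm E\|f_{W_k}-f^\circ\|^2\ \ge\ \frac{c}{\log(2+k\eta)}.$$

The proofs are in Appendices A and B. The restriction on $\lambda$ and $\eta$ includes every tuning for which the bound of Suzuki and Akiyama tends to zero, because that bound contains positive powers of both.

Theorem 2 also applies to an independent random initialization. The bound is then multiplied by the probability that the first two neurons are small. This probability is bounded below for any fixed centered Gaussian law, including the Gaussian prior with covariance $(\beta A)^{-1}$ at $\lambda\beta=1$.

The mechanism is as follows. The first student neuron moves much faster than the second, and it learns the first teacher neuron $\rho\,\sigma(\rho x_1)$, where $\rho$ is a small constant. From then on it absorbs every small error lying in its tangent space. Modulo that space, a neuron $\sigma(\rho\ell)$ with $\ell$ affine is, to leading order, a multiple of
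$$\ell^3-3x_1^2\ell+2x_1^3=(\ell-x_1)^2(\ell+2x_1). \tag{2}$$

This cubic resembles $x_1^2$ times a linear form in two separate places: near $\ell=0$ and near $\ell=-2x_1$. We put the second teacher neuron near $\ell=-2x_1$. The second student neuron starts at $\ell=0$ and finds an imitation there, which is accurate enough to trap it but is not exact. The remaining neurons have too little total amplitude to remove the error.

### 4.2 Upper bound for noisy gradient descent

The logarithm in Theorem 2 is the correct order of growth.

**Theorem 3.** Under Assumption 1, there are $c,C>0$ such that the following holds for $C\le k\le e^n$. Set
$$\beta=c\log k,\qquad \lambda=\beta^{-3},\qquad \eta=k^{-3/4},\qquad W_0=0,\qquad M\le\beta .$$
Then every $f^\circ=f_{W^*}$ with $\sum_m\mu_m^{-\gamma}|w_m^*|^2\le1$ satisfies
$$\mathrm E\|f_{W_k}-f^\circ\|^2\le C\Big(\sum_{m>M}\kappa_m|w^*_{2,m}|\Big)^2+C\,\frac{M\log\beta}{\beta}.$$

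The proof, in Appendix C, combines standard tools. For $f^\dagger$ and $M=2$, the bound is $O(\log\log k/\log k)$. This matches Theorem 2 up to the iterated logarithm.

### 4.3 Comparison between linear estimators and noisy gradient descent

Let $R_{\rm NGD}(n,k)$ be the worst-case excess risk over $\mathcal F_\gamma$ of the $k$-th iterate from the origin, minimized over the tunings in Theorem 1. By Cauchy–Schwarz, the first term in Theorem 3 is $O(M^{1-2p-2\gamma})$. Optimizing $M$ gives, for $C\le k\le e^n$,
$$\frac1{\log k}\ \lesssim\ R_{\rm NGD}(n,k)\ \lesssim\ \Big(\frac{\log\log k}{\log k}\Big)^{1-\frac1{2p+2\gamma}} . \tag{3}$$

For comparison, $\mathcal F_\gamma$ is bounded in $C^3$, because $\sum_m\kappa_mb_m^{-3}<\infty$. Let $\mathsf K_J$ be the kernel of the orthogonal projection onto polynomials of degree at most $J$, and consider the linear estimator $\frac1n\sum_iy_i\mathsf K_J(x_i,\cdot)$. Its variance is $O(J^d/n)$, and its squared bias is $O(J^{-6})$ by Jackson's theorem. Hence
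$$R_{\rm lin}(n)\lesssim n^{-6/(6+d)},$$
and this rate is attained in polynomial time.

**Corollary 1.** Under Assumptions 1 and 2:

1. If $\log k=o(n^{6/(6+d)})$, then $R_{\rm lin}(n)/R_{\rm NGD}(n,k)\to0$.
2. The rate $R_{\rm NGD}(n,k)\lesssim n^{-\gamma/(\alpha_1+1)}$ requires $k\ge\exp\big(c\,n^{\gamma/(\alpha_1+1)}\big)$.

Suzuki and Akiyama illustrate their separation with the family $s=3$, $\alpha_1=\gamma=\alpha_2/4$. Here $p=26\alpha_1$, so our results apply for all large $\alpha_1$. The two exponents in (3) then differ by $1/(54\alpha_1)$. Their rate $n^{-\alpha_1/(\alpha_1+1)}$ costs at least $\exp(cn^{\alpha_1/(\alpha_1+1)})$ iterations.

## 5 Conclusion

The superiority of constant-temperature NGD in this teacher-student model cannot in general be made a polynomial-time statement. On a fixed two-neuron teacher, its best excess risk after $k$ iterations is $1/\log k$ up to an iterated logarithm.

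The result has several limits. We have not evaluated $\varepsilon_*$, and the constants in the lower bounds are small. The exact sequence $\mu_m=m^{-2}$ with small $p$ is not covered, nor is $d=1$. The argument uses the clipping of the output weights, which is part of the model. It does not rule out annealing, restarts, large step sizes, or initializations kept away from the origin.

## A Proof of Theorem 1

In Sections A.1–A.3, $x_1,\dots,x_d$ denote the coordinates of $x$. For $v\in\mathbb R^{d+1}$ put
$$\ell_v=v_0+\sum_{j=1}^dv_jx_j,\qquad F_R(v,u)=R\tanh(u/R)\,\sigma(\ell_v)\in L_2 .$$
On the unit ball, $F_R$ and its first two derivatives are bounded uniformly in $R\ge1$. The symbol $\top$ also denotes adjoints. Differential inequalities for Lipschitz paths are understood almost everywhere. We use the expansion
$$\sigma(t)=\tfrac12+\tfrac t4-\tfrac{t^3}{48}+O(t^5).$$

### A.1 One neuron started at the origin

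The following lemma will be applied once to each of the two leading neurons.

Split the coordinates of $v$ into two groups, $v=(v',v'')$. Let $G:\mathbb R^{d+1}\to L_2$ be smooth, with
$$G(v)=G_0+G_1v+G_3(v)+O(|v|^4),$$
where $G_1$ is linear and $G_3$ is a homogeneous cubic polynomial. Let $V$ be the span of $G_0$ and the range of $G_1$, and let $Q$ be the orthogonal projection onto $V^\perp$. Fix a unit vector $e$ in the $v'$ coordinates, and assume:

- **(a)** $G_1(0,v'')\in\mathbb RG_0$ for all $v''$, and the map $(z,v')\mapsto zG_0+G_1(v',0)$ is injective;
- **(b)** $\|QG_3(e,v'')\|\to\infty$ as $|v''|\to\infty$.

For targets $\psi_\varphi=G_0+\varphi G_1(e,0)+O(\varphi^3)$, define
$$\Phi(v,u)=\|\bar u\,G(v)-\varphi\psi_\varphi\|^2,$$
where either $\bar u=R\tanh(u/R)$ or $\bar u=u$.

**Lemma 1.** There are $K,B>0$ such that the following hold for all small $\varphi>0$.

1. On the set $\mathcal K=\{|v|\le K\varphi,\ \Phi\le2B\varphi^8\}$ we have
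$$|v|<K\varphi,\qquad \bar u/\varphi=1+O(\varphi),\qquad v'=\varphi e+O(\varphi^2).$$
2. The gradient flow of $\Phi$ from the origin stays within distance $O(\varphi)$ of the origin. It enters $\mathcal K\cap\{\Phi\le B\varphi^8\}$ in finite time and remains there.

*Proof.* Constants in this proof do not depend on $\varphi$. Put $z=\bar u/\varphi$ and $r=zG(v)-\psi_\varphi$, so that $\Phi=\varphi^2\|r\|^2$. Along the flow,
$$\dot v=-2\varphi^2z\,DG(v)^\top r,\qquad \frac{d}{dt}\|r\|^2=-4\Big(\frac{d\bar u}{du}\Big)^2\langle r,G(v)\rangle^2-4\varphi^2z^2|DG(v)^\top r|^2 .$$
In particular, $\|r\|$ is nonincreasing. While $v$ lies in a fixed small ball, $z$ is therefore bounded, $d\bar u/du\ge1/2$, and
$$|\dot v|\le C\varphi^2\|r\|. \tag{4}$$

*Fitting the amplitude.* For $|v|\le\varphi$ we have $r=(z-1)G(v)+O(\varphi)$. So there is $C_1$ such that $\|r\|\ge C_1\varphi$ implies $|\langle r,G(v)\rangle|\ge c\|r\|$. In this range $\|r\|$ decays exponentially at a constant rate, and by (4) the total movement of $v$ is $O(\varphi^2)$. The flow thus reaches $\|r\|\le C_1\varphi$ with $|v|\le\varphi$.

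*Fitting the linear part.* From then on, $z\ge1/2$ as long as $v$ stays in a fixed small ball. By the definition of $V$,
$$|\langle r,G(v)\rangle|+|DG(v)^\top r|\ge c\|r-Qr\|-C|v|\,\|r\| .$$
Hence, while $\|Qr\|\le\|r\|/2$, the norm $\|r\|$ decays exponentially at rate at least $c\varphi^2$. By (4), $v$ moves by $O(\varphi)$ in total during this time, so $|v|\le C_2\varphi$.

Since $QG_0=0$ and $QG_1=0$, the bound $|v|\le C_2\varphi$ gives $\|Qr\|\le C_3\varphi^3$. The decay therefore continues until $\|r\|\le2C_3\varphi^3$, which happens in finite time and with $|v|\le C_2\varphi$. Set $B=4C_3^2$.

*The barrier.* Fix $K>C_2$. On $\mathcal K$ we have $\|r\|\le3C_3\varphi^3$, and so
$$zG_0+zG_1v=G_0+\varphi G_1(e,0)+O_K(\varphi^3).$$
Condition (a) gives $z=1+O_K(\varphi)$ and $v'=\varphi e+O_K(\varphi^2)$. Consequently
$$\varphi^{-3}\|Qr\|\ge\|QG_3(e,v''/\varphi)\|-C-O_K(\varphi),$$
where $C$ does not depend on $K$.

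If $|v|=K\varphi$, then $|v''|/\varphi\ge K-2$. By (b), taking $K$ large and then $\varphi$ small contradicts $\|r\|\le3C_3\varphi^3$. This proves part 1. Since $\Phi$ decreases along the flow, the flow cannot leave $\mathcal K$, which completes part 2. ∎

### A.2 Construction of the teacher

For small $\rho>0$, let $\theta^*=(v,u)$ be given by $\ell_v=\rho x_1$ and $\bar u=\rho$. Define
$$\Phi_1(\theta)=\|F_R(\theta)-F_R(\theta^*)\|^2,\qquad J=DF_R(\theta^*).$$
Since $\sigma(t)=\sigma'(t)(1+e^t)$, the range of $J$ is
$$T_\rho=\sigma'(\rho x_1)\cdot\operatorname{span}\{1,x_1,\dots,x_d,e^{\rho x_1}\}. \tag{5}$$
This space has dimension $d+2$, so $J$ is injective.

**Lemma 2.** For all small $\rho$, the gradient flow of $\Phi_1$ from the origin stays in $\{|\theta|\le1/4\}$ and converges to $\theta^*$. Moreover, there is $c_\rho>0$ such that
$$\|F_R(\theta)-F_R(\theta^*)\|\ge c_\rho\min\{1,|\theta-\theta^*|\}\quad\text{for all }\theta. \tag{6}$$

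*Proof.* Apply Lemma 1 with
$$G(v)=\sigma(\ell_v),\quad v'=(v_1,\dots,v_d),\quad v''=v_0,\quad e=e_1,\quad \varphi=\rho,\quad \psi_\rho=\sigma(\rho x_1).$$
Here $V$ consists of the affine functions, and (a) is immediate. Condition (b) follows from $Q(v_0+x_1)^3=Qx_1^3+3v_0Qx_1^2$. The flow is bounded, so its limit points are critical points in $\mathcal K$. It remains to show that $\theta^*$ is the only one.

With $z=\bar u/\rho$, use the coordinates
$$\omega=(\omega_0,\omega_1,\omega_2)=\big(z\sigma(v_0),\ z\sigma'(v_0)v',\ \rho^2v_0\big).$$
The map $(z,v)\mapsto\omega$ is a diffeomorphism on $\{z>0\}$. By Lemma 1, $\mathcal K$ lies in a convex set
$$|\omega_0-\tfrac12|\le C\rho,\qquad|\omega_1-\tfrac\rho4e_1|\le C\rho^2,\qquad|\omega_2|\le C\rho^3 .$$
Throughout this set, $z=1+O(\rho)$, $v'=\rho e_1+O(\rho^2)$ and $v_0=O(\rho)$.

Write $z\sigma(\ell_v)=\omega_0+\omega_1^\top x+N$, where
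$$N=z\big[\sigma(v_0+v'^\top x)-\sigma(v_0)-\sigma'(v_0)v'^\top x\big].$$
Taylor expansion gives
$$\partial_zN=O(\rho^3),\qquad\partial_{v'}N=O(\rho^2),\qquad\partial_{v_0}N=-\rho^2x_1^2/16+O(\rho^3).$$
As functions of $(\omega_0,\omega_1,v_0)$, both $z$ and $v'$ have bounded derivatives, and $\partial v'/\partial v_0=O(\rho)$. By the chain rule, the residual $r=z\sigma(\ell_v)-\sigma(\rho x_1)$ satisfies
$$D_\omega r=J_0+O(\rho),\qquad J_0\omega=\omega_0+\omega_1^\top x-\omega_2x_1^2/16 .$$
The map $J_0$ is injective and independent of $\rho$. Let $\omega^*$ correspond to $\theta^*$, and let $h=\omega-\omega^*\ne0$. Integrating along the segment from $\omega^*$ gives $r=J_0h+O(\rho|h|)$. Therefore
$$\langle r,D_\omega r\,h\rangle=\|J_0h\|^2+O(\rho|h|^2)>0,$$
and $\omega$ is not critical.

Injectivity of $J$ gives (6) near $\theta^*$. For the global statement, it suffices to show that $F_R(\theta_j)\to F_R(\theta^*)$ implies $\theta_j\to\theta^*$. Any subsequence has a further subsequence along which the functions converge almost everywhere and $\bar u_j\to a$, necessarily with $a>0$.

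The sigmoids then converge to $\rho\sigma(\rho x_1)/a$. This function is strictly increasing in $x_1$, so it lies in $(0,1)$ almost everywhere. Hence the affine arguments converge to some affine $\ell$, and $a\sigma(\ell)=\rho\sigma(\rho x_1)$. By analyticity this identity holds on $\mathbb R^d$. Comparing suprema gives $a=\rho$, and then $\ell=\rho x_1$. ∎

Let $\Pi$ be the orthogonal projection onto $T_\rho^\perp$.

**Lemma 3.** There are $\rho\le1/4$ satisfying Lemma 2, a vector $\zeta^*$ with $|\zeta^*|\le1/2$, and constants $c_1>0$ and $0<\varepsilon_1<\rho$, all depending only on $(d,R)$, with the following property. For every $R'\ge1$, the function
$$\Phi_2(\zeta)=\|\Pi(F_{R'}(\zeta)-F_{R'}(\zeta^*))\|^2$$
is at least $c_1^2$ on $\{|\zeta|\le\rho\}$. Moreover, every Lipschitz path satisfying
$$|\zeta(0)|\le\varepsilon_1,\qquad|\dot\zeta+\nabla\Phi_2(\zeta)|\le\varepsilon_1$$
stays in this ball.

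*Proof. Step 1: a polynomial trap.* Let $\Pi_0$ be the projection onto the orthogonal complement of
$$T_0=\operatorname{span}\{1,x_1,\dots,x_d,x_1^2\}.$$
Apply Lemma 1, without clipping, to
$$G(v)=\Pi_0[\,2x_1^3-3x_1^2\ell_v+\ell_v^3\,],\qquad \psi_\varphi=\Pi_0[\,x_1^2(2x_1-3\varphi x_2)\,].$$
Take $v'=(v_2,\dots,v_d)$ and $v''=(v_0,v_1)$, and let $e$ be the direction of $v_2$.

Here $V=\Pi_0\operatorname{span}\{x_1^2x_j:1\le j\le d\}$, and (a) follows from linear independence of monomials. For (b), the coefficients of $x_2^2$ and $x_1x_2^2$ in $(v_0+v_1x_1+x_2)^3$ are $3v_0$ and $3v_1$. Both coefficients vanish on $T_0+V$, so $\|QG_3(e,v'')\|\ge c|v''|$.

Fix a small $\varphi$ and put $\ell^\circ=\varphi(2x_1-3\varphi x_2)$. With $\chi=(v,u)$, the loss in Lemma 1 is
$$\Phi_0(\chi)=\|uG(v)-\Pi_0[x_1^2\ell^\circ]\|^2 .$$
This polynomial has no zero. At a zero, the coefficients of $x_2^3$ and $x_1^2x_2$ would give $uv_2^3=0$ and $uv_2(v_1^2-1)=-\varphi^2$, which are incompatible. Hence $\Phi_0$ has a positive minimum on the closed unit ball.

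By Sard's theorem, $\Phi_0$ has a regular value $a\in(B\varphi^8,2B\varphi^8)$. By Lemma 1, the set $\mathcal K'=\mathcal K\cap\{\Phi_0\le a\}$ is compact and its boundary lies in $\{\Phi_0=a\}$. So $|\nabla\Phi_0|$ is bounded below near this boundary. The exact flow enters the interior of $\mathcal K'$ in finite time. Both the flow and $\mathcal K'$ lie in $\{|\chi|\le1/2\}$.

Now consider a path with
$$|\chi(0)|\le\varepsilon_0,\qquad|\dot\chi+\nabla\Phi_0(\chi)|\le\varepsilon_0 . \tag{7}$$
For small $\varepsilon_0$, Gronwall's inequality shows that it follows the exact flow into the interior of $\mathcal K'$. It cannot leave, because near the boundary
$$\tfrac d{dt}\Phi_0\le-|\nabla\Phi_0|\,(|\nabla\Phi_0|-\varepsilon_0)<0 .$$
Thus every path satisfying (7) stays in the open unit ball.

*Step 2: the target is almost a single neuron.* For $\delta>0$, define $\chi^*=(v^*,u^*)$ by
$$\ell_{v^*}=-2x_1+\delta\ell^\circ,\qquad u^*=\frac1{9\delta}.$$
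The factorization (2) gives
$$u^*G(v^*)=\Pi_0\big[(x_1-\delta\ell^\circ/3)^2\ell^\circ\big]\longrightarrow\Pi_0[x_1^2\ell^\circ]\qquad(\delta\to0). \tag{8}$$

*Step 3: return to the sigmoid.* In (5), we may replace $e^{\rho x_1}$ by $(e^{\rho x_1}-1-\rho x_1)/\rho^2$. The resulting basis converges to a basis of $T_0$, so $\Pi\to\Pi_0$ in operator norm as $\rho\to0$.

Taylor expansion gives, in $C^1$ on bounded sets of $v$,
$$\sigma(\rho\ell_v)-\sigma(\rho x_1)-\rho\sigma'(\rho x_1)(\ell_v-x_1)=-\frac{\rho^3}{48}\big(\ell_v^3-3x_1^2\ell_v+2x_1^3\big)+O(\rho^5).$$
The two subtracted terms belong to $T_\rho$. Also, $\rho^{-1}R'\tanh(\rho u/R')\to u$ in $C^1$ on bounded sets, uniformly in $R'\ge1$. In the same sense, therefore,
$$-48\rho^{-4}\,\Pi F_{R'}(\rho\chi)\longrightarrow uG(v)\qquad(\rho\to0). \tag{9}$$

Put $\zeta^*=\rho\chi^*$. By (8) and (9), choosing first $\delta$ and then $\rho$ small makes $48^2\rho^{-8}\Phi_2(\rho\chi)$ as close as we wish to $\Phi_0(\chi)$ in $C^1$ on the unit ball. We choose them so that $|\zeta^*|\le1/2$, the values differ by at most half the minimum of $\Phi_0$, and the gradients differ by at most $\varepsilon_0/2$. This gives $c_1$.

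Finally, let $\varepsilon_1=\varepsilon_0\rho^7/(2\cdot48^2)$. For a path as in the statement, put $\chi=\zeta/\rho$ and use the time variable $\rho^6t/48^2$. Then $\chi$ satisfies (7) as long as $|\chi|\le1$. By Step 1, it never reaches $|\chi|=1$. ∎

We can now define the teacher. Use the coordinates and notation
$$\theta=w_1,\qquad\zeta=w_2/b_2,\qquad\tau=\kappa_2b_2,\qquad R'=R/b_2 .$$
The first two neurons compute $F_R(\theta)+\tau F_{R'}(\zeta)$. Set
$$f^\dagger=F_R(\theta^*)+\tau F_{R'}(\zeta^*).$$
It belongs to $\mathcal F_\gamma$, because $|\theta^*|^2+\mu_2^{2\alpha_2-\gamma}|\zeta^*|^2\le1/2$.

### A.3 Joint dynamics of the first two neurons

Write
$$\Delta(\zeta)=F_{R'}(\zeta)-F_{R'}(\zeta^*),\qquad r(\theta,\zeta)=F_R(\theta)-F_R(\theta^*)+\tau\Delta(\zeta),$$
and let $\mathcal B=\{|\theta|\le1,\ |\zeta|\le1\}$. In this subsection, constants depend only on $(d,R)$. Recall that $\kappa_2^{4/3}\le\tau\le\kappa_2$.

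**Lemma 4.** There are $\varepsilon_2,c_2>0$ such that the following holds whenever $\kappa_2$ is small enough in terms of $(d,R)$. Let $(\theta,\zeta)$ be a Lipschitz path in $\mathcal B$, on any time interval starting at $0$, with $|\theta(0)|,|\zeta(0)|\le\varepsilon_2$ and
$$\big|\dot\theta+\nabla_\theta\|r\|^2\big|\le\varepsilon_2\tau,\qquad\big|b_2^2\dot\zeta+\nabla_\zeta\|r\|^2\big|\le\varepsilon_2\tau^2 . \tag{10}$$
Then the path stays in $\frac12\mathcal B$, and $\|r\|\ge c_2\tau$ throughout.

*Proof.* We rewrite (10) as
$$\dot\theta=-2DF_R(\theta)^\top r+O(\varepsilon_2\tau),\qquad\kappa_2^{-2}\dot\zeta=-2D\Delta(\zeta)^\top r/\tau+O(\varepsilon_2). \tag{11}$$

*The first neuron converges.* By (11), $\dot\theta=-\nabla\Phi_1(\theta)+O(\tau)$. The Hessian of $\Phi_1$ at $\theta^*$ is $2J^\top J\succ0$, so $\Phi_1$ is strongly convex on a small ball around $\theta^*$. For small $\varepsilon_2$ and $\tau$, Lemma 2 and Gronwall's inequality bring the path into the concentric ball of half the radius within a fixed time. Strong convexity then gives
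$$|\theta(t)|\le\tfrac12,\qquad|\theta(t)-\theta^*|\le C(e^{-ct}+\tau).$$

*The tangent component disappears.* After a time $t_1=O(\log(1/\tau))$, the vector $\vartheta=(\theta-\theta^*)/\tau$ is bounded. Hence
$$r/\tau=J\vartheta+\Delta(\zeta)+O(\tau),\qquad|\dot\zeta|\le C\kappa_2^2\le C\tau .$$
Put $q=J^\top(J\vartheta+\Delta(\zeta))$. From (11) we get $\dot\vartheta=-2q+O(\varepsilon_2+\tau)$, and so
$$\dot q=-2J^\top Jq+O(\varepsilon_2+\tau).$$
After a time $t_2=O(\log(1/\tau))$, we therefore have $q=O(\varepsilon_2+\tau)$. Since $\mathrm I-\Pi=J(J^\top J)^{-1}J^\top$, it follows that $r/\tau=\Pi\Delta(\zeta)+O(\varepsilon_2+\tau)$. Substituting in (11) gives
$$\kappa_2^{-2}\dot\zeta=-\nabla\Phi_2(\zeta)+O(\varepsilon_2+\tau)\qquad(t\ge t_2). \tag{12}$$

*The second neuron is trapped.* Before time $t_2$, we have $|\dot\zeta|\le C\kappa_2^2/\tau\le C\kappa_2^{2/3}$. On this initial interval,
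$$|\zeta|\le\varepsilon_2+C\kappa_2^{2/3}\log(1/\kappa_2).$$
Choose $\varepsilon_2$ and then $\kappa_2$ so small that both this bound and the error in (12) are at most $\varepsilon_1$. Lemma 3, applied in the time variable $\kappa_2^2(t-t_2)$, shows that $|\zeta|\le\rho$ at all times.

*The residual stays large.* At any time at which $\|r\|\le\tau$, inequality (6) gives $|\theta-\theta^*|\le C\tau$. Since $\Pi J=0$,
$$\|r\|\ge\|\Pi r\|\ge\tau\sqrt{\Phi_2(\zeta)}-C\tau^2\ge c_1\tau/2 .$$
We may take $c_2=\min\{1,c_1/2\}$. ∎

### A.4 From perturbed flows to the algorithm

*Proof of Theorem 1.* Let $X_j=(\theta_j,\zeta_j)$ denote the first two neurons of $W_j$. Let $\Gamma$ be the block-diagonal matrix $\operatorname{diag}(\mathrm I,b_2^{-2}\mathrm I)$. While $X_j\in\mathcal B$, iteration (1) reads
$$X_{j+1}=X_j-\eta\,\Gamma\nabla_X\widehat{\mathcal L}(W_j)+O(\eta\lambda)+Z_j, \tag{13}$$
where the $Z_j$ are independent centered Gaussians with covariance at most $(C\eta/\beta)\mathrm I$. Constants may now depend on the whole model. We fit each source of error into (10).

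*The other neurons.* Write $f_W-f^\circ=r+g$. If the constant $c$ in the theorem is small enough, Assumption 2 gives
$$\|g\|_\infty\le2R\varepsilon_*\tau$$
for all values of the other neurons and all widths. The contributions of $g$ to $\nabla_\theta\widehat{\mathcal L}$ and $\nabla_\zeta\widehat{\mathcal L}$ are at most $C(d,R)\varepsilon_*\tau$ and $C(d,R)\varepsilon_*\tau^2$, respectively.

Choose $\varepsilon_*(d,R)$ so that Lemma 4 applies, these contributions use at most half of the tolerances in (10), and $2R\varepsilon_*\le c_2/4$.

*The sample.* The rest of $\nabla_X\widehat{\mathcal L}$ is
$$\frac2n\sum_i\big(r(x_i)-\epsilon_i\big)\nabla_Xr(x_i).$$
Its summands are bounded and uniformly Lipschitz on $\mathcal B$, and its mean is $\nabla_X\|r\|^2$. Fix a small constant $\iota>0$. By Hoeffding's inequality on a finite net, its deviation from the mean is at most $\iota$ throughout $\mathcal B$, except with probability $Ce^{-cn}$.

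*The injected noise.* Assume $\eta\le1/2$, and define
$$N_0=0,\qquad N_{j+1}=(1-\eta)N_j+Z_j .$$
Each $N_j$ is centered Gaussian with covariance at most $(C/\beta)\mathrm I$. On a window of $\lceil1/\eta\rceil$ steps starting at $j_0$, the process $(1-\eta)^{-(j-j_0)}N_j$ is a Gaussian martingale with covariance $O(1/\beta)$. Doob's inequality and a union bound over windows give
$$P\Big(\max_{j\le k}|N_j|>\iota\Big)\le C(1+k\eta)e^{-c\beta}.$$

*Conclusion.* Work outside the two exceptional events. Put $Y_j=X_j-N_j$, and interpolate linearly so that $Y(j\eta)=Y_j$. The Gaussian increment cancels in (13), which leaves
$$\frac{Y_{j+1}-Y_j}{\eta}=-\Gamma\nabla_X\widehat{\mathcal L}(W_j)+N_j+O(\lambda).$$
Apart from the contribution of $g$, the velocity $\dot Y(t)$ thus differs from $-\Gamma\nabla_X\|r\|^2$, evaluated at $Y(t)$, by $O(\iota+\lambda+\eta)$. For small $\iota,\lambda,\eta$, this fits in the remaining half of the tolerances in (10).

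We argue by induction on $j$. If $Y$ stays in $\frac12\mathcal B$ up to time $j\eta$, then $X_j\in\mathcal B$, and $Y$ stays in $\mathcal B$ up to time $(j+1)\eta$. Lemma 4 applies on $[0,(j+1)\eta]$ and places $Y$ in $\frac12\mathcal B$ there. Consequently, for all $j\le k$,
$$\|f_{W_j}-f^\circ\|\ge c_2\tau-C\iota-2R\varepsilon_*\tau\ge c_2\tau/2,$$
provided $\iota$ is small enough. ∎

## B Proof of Theorem 2

The gradient of $f_W(x)$ with respect to $w_m$ is $O(\kappa_m/b_m)$. Its Hessian is block diagonal, with blocks of size $O(\kappa_m/b_m^2)$. Both sequences are summable, and all residuals are bounded. Hence
$$0\le\widehat{\mathcal L}\le C,\qquad|\nabla\widehat{\mathcal L}|\le C,\qquad\|\nabla^2\widehat{\mathcal L}\|_{\rm op}\le C, \tag{14}$$
uniformly in $W$, the data and the width.

**Lemma 5.** In the setting of Theorem 1, for all $k$ and $\beta$,
$$\mathcal R_k:=\mathrm E\|f_{W_k}-f^\circ\|^2\ge c\min\{1,1/\beta\}.$$

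*Proof.* The neurons after the first contribute $O(R\varepsilon_*)$ in sup norm, in both the student and $f^\dagger$. Decrease $\varepsilon_*(d,R)$ if necessary. By (6) and Markov's inequality, either $\mathcal R_k$ is at least a positive constant, in which case we are done, or
$$P\big(|\theta_k-\theta^*|\le|\theta^*|/4\big)\ge1/2. \tag{15}$$

Assume (15). Let $I(W)=\int f_W$, and let $e$ be the coordinate direction of $w_{2,1}$. Then $|\nabla I|\le C$, and
$$\partial_eI(W)=\operatorname{sech}^2(w_{2,1}/R)\int\sigma(w_{1,1}^\top[x;1])\,dx .$$
This derivative is always nonnegative, and it is bounded below on the event in (15). So $\mathrm E\,\partial_eI(W_k)\ge c$.

Let $\xi_j^e$ be the $e$-coordinate of $\xi_j$. Write $\partial W_i/\partial\xi_j^e=\sqrt{2\eta/\beta}\,h_i$ for $i>j$. Then
$$h_{j+1}=S_\eta e,\qquad h_{i+1}=S_\eta\big(\mathrm I-\eta\nabla^2\widehat{\mathcal L}(W_i)\big)h_i .$$
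We have $\|S_\eta\|_{\rm op}\le1$ and $|S_\eta e-e|\le\eta$. With (14), this gives
$$|h_{i+1}-e|\le(1+C\eta)|h_i-e|+C\eta .$$
Thus $|h_k-e|\le Ct_0$ whenever $(k-j)\eta\le t_0\le1$. For a small constant $t_0$, Gaussian integration by parts gives, for each such $j<k$,
$$\mathrm E\Big[\xi_j^e\Big(I(W_k)-\int f^\circ\Big)\Big]=\sqrt{2\eta/\beta}\;\mathrm E\langle\nabla I(W_k),h_k\rangle\ge c\sqrt{\eta/\beta}.$$

The variables $\xi_j^e$ are orthonormal. As in the variance bound of Cacoullos (1982), Bessel's inequality yields, for $\eta\le t_0$,
$$\mathcal R_k\ge\mathrm E\Big(I(W_k)-\int f^\circ\Big)^2\ge c\,\frac{\min\{k\eta,t_0\}}\beta . \tag{16}$$
This proves the lemma when $k\eta\ge t_0$.

If $k\eta<t_0$, then (1) and (14) give
$$\mathrm E|\theta_k|\le|\theta_0|+Ct_0+C\sqrt{k\eta/\beta}.$$
By (15), the left side is at least $3|\theta^*|/8$. For small $|\theta_0|$ and $t_0$, this forces $k\eta/\beta\ge c$. Inequality (16) then gives $\mathcal R_k\ge c$. ∎

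*Proof of Theorem 2.* Let $C'$ be a large constant. If $\beta\ge C'\log(2+k\eta)$ and $n$ is large, the event in Theorem 1 has probability at least $1/2$, so $\mathcal R_k\ge c/2$. Otherwise, Lemma 5 gives $\mathcal R_k\gtrsim1/\log(2+k\eta)$. ∎

## C Proof of Theorem 3

Let $D=M(d+2)=O(\beta)$. On $\mathbb R^D$, define
$$\nu=N(0,(\beta A)^{-1}),\qquad\pi\propto e^{-\beta\widehat{\mathcal L}}\,\nu .$$
The coordinate variances of $\nu$ are $\mu_m\beta^2\in[c,\beta^2]$, and $\|A\|_{\rm op}\le C$.

*The stationary risk.* We use the information-theoretic argument of Zhang (2006). Put
$$\mathcal E(W)=\|f_W-f^\circ\|^2,\qquad\widehat{\mathcal E}(W)=\widehat{\mathcal L}(W)-\frac1n\sum_i\epsilon_i^2 .$$
The second quantity is an average of bounded i.i.d. variables with mean $\mathcal E(W)$ and second moment at most $C\mathcal E(W)$. Since $\beta/n$ is at most a small constant,
$$\mathrm E\exp\{\beta(\mathcal E(W)/2-\widehat{\mathcal E}(W))\}\le1\quad\text{for every }W.$$
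The Donsker–Varadhan inequality and the variational characterization of $\pi$ give, for any data-independent probability measure $\nu'$,
$$\tfrac12\,\mathrm E\!\int\mathcal E\,d\pi\le\mathrm E\Big[\int\widehat{\mathcal E}\,d\pi+\frac{\mathrm{KL}(\pi\|\nu)}\beta\Big]\le\int\mathcal E\,d\nu'+\frac{\mathrm{KL}(\nu'\|\nu)}\beta .$$

Let $\nu'$ be $\nu$ conditioned on the cube of side $1/\beta$ centered at $(w_m^*)_{m\le M}$. Then $\mathrm{KL}(\nu'\|\nu)\le CM\log\beta$. On this cube,
$$\|f_W-f^\circ\|\le\sum_{m>M}\kappa_m|w^*_{2,m}|+C/\beta .$$
The claimed bound therefore holds for $W\sim\pi$.

*Convergence of the explicit scheme.* Condition on the data. We use two published results, with the log-Sobolev inequality normalized so that relative entropy is at most $1/(2\alpha)$ times relative Fisher information.

- Multiplying a measure by $e^{-H}$ and renormalizing changes $\alpha$ by at most the factor $e^{-(\sup H-\inf H)}$ (Holley and Stroock, 1987).
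- Suppose $\pi\propto e^{-V}$ on $\mathbb R^D$ has log-Sobolev constant $\alpha$ and $\nabla V$ is $L$-Lipschitz. For $h\le\alpha/(4L^2)$, the laws $q_j$ of the chain $W'_{j+1}=W'_j-h\nabla V(W'_j)+\sqrt{2h}\,\xi_j$ satisfy
$$\mathrm{KL}(q_k\|\pi)\le e^{-\alpha h(k-1)}\mathrm{KL}(q_1\|\pi)+8hDL^2/\alpha$$
(Vempala and Wibisono, 2019, Theorem 1).

By the first result and (14), $\alpha\ge\beta^{-2}e^{-C\beta}\ge k^{-1/10}$, provided the constant in $\beta=c\log k$ is small and $k$ is large. Apply the second result with $h=\eta/\beta$, $L=C\beta$ and $W'_0=0$. The law $q_1$ is Gaussian with covariance $2h\mathrm I$, and
$$\mathrm{KL}(q_1\|\pi)\le\mathrm{KL}(q_1\|\nu)+C\beta\le C\log^2k .$$
Hence $\mathrm{KL}(q_k\|\pi)\le k^{-1/2}$ for large $k$.

*Comparison with NGD.* From a common point $W$, one step of (1) and one explicit step are both Gaussian. Their means differ by $O(\eta^2(1+|W|))$, and their covariances are $2hS_\eta^2$ and $2h\mathrm I$. The relative entropy of the first step with respect to the second is therefore at most
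$$CD\eta^2+C\beta\eta^3(1+|W|^2).$$
By (1) and (14), for $j\le k$,
$$\mathrm E|W_j|^2\le C\big((k\eta)^2+Dk\eta/\beta\big)\le Ck^{1/2}.$$
The chain rule bounds the relative entropy between the two paths by $C\beta k^{-1/2}$. By Pinsker's inequality, the law of $W_k$ is within $O(k^{-1/5})$ of $\pi$ in total variation, uniformly in the data. Since $\mathcal E$ is bounded, this error is absorbed by the term $M\log\beta/\beta$. ∎
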